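# Exact Recovery of Unions of Sparsifying Transforms at Linear Sparsity Without Initialization or Separation

Claude

*Autonomous unpublished manuscript*

**Abstract** In the union of transforms (OCTOBOS) model, each signal is sparse under one of $K$ unknown square transforms. The usual learning algorithm is guaranteed to reach partial minimizers of a non-convex objective, but not to find the transforms that generated the data. We show that these transforms can be recovered exactly from unlabeled, noiseless signals with random supports and conditionally Gaussian coefficients. For clusters of equal weight in dimension $n$, our algorithm uses $(nK)^{O(\log 2K)}$ signals and operations, which is polynomial for every fixed $K$. The transforms may be arbitrary, provided they are well-conditioned relative to one another, and the fraction of non-zero coefficients may be any constant in $(0,1)$. No initial estimate or incoherence is needed, and the cost does not depend on how close the transforms are. Under a spark condition, the algorithm returns every transform and the clustering. For orthogonal transforms, it thereby computes a global minimizer of the OCTOBOS objective. For Bernoulli supports, the rows of the overcomplete transform are recovered even without the spark condition.

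**Keywords** Sparsifying transform learning · Union of transforms · Exact recovery · Dictionary learning · Clustering · Sum of squares

## 1 Introduction

Collections of signals often consist of several populations, each with its own sparse structure. Wen et al. (2015) proposed to model such data by a union of square sparsifying transforms, and to learn the transforms jointly with the assignment of signals to them. The model has since been used in magnetic resonance imaging (Ravishankar and Bresler 2016) and in computed tomography (Zheng et al. 2018).

Wen et al. proved that a union of orthogonal transforms that sparsifies the data exactly is, after scaling, a global minimizer of their objective. They also proved that their alternating algorithm converges to a set of partial minimizers. These two results leave open whether any efficient algorithm can find the underlying union. We are not aware of such an algorithm for arbitrary transforms at linear sparsity, even for two orthogonal transforms.

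In this work, we give one. We first recall the model and the obstacles to learning it, and then describe our contributions.

### 1.1 Transform Models and Their Learning

Given signals $Y_1,\dots,Y_N\in\mathbb R^n$, OCTOBOS learning seeks transforms $W_k\in\mathbb R^{n\times n}$, sparse codes $X_i$, and a partition $\{C_k\}$ of the signals that solve

$$\min \sum_{k=1}^K\sum_{i\in C_k}\Big\{\|W_kY_i-X_i\|^2+\lambda_0\|Y_i\|^2\big(\|W_k\|_F^2-\log|\det W_k|\big)\Big\}\quad s.t.\ \ \|X_i\|_0\le s\ \ \forall\, i. \tag{P1}$$

Here $\lambda_0>0$. The regime of interest has well-conditioned transforms and a sparsity $s$ proportional to $n$.

For $K=1$, exact recovery is known with about $\sqrt n$ non-zeros per signal (Spielman et al. 2012), and with a linear number (Sun et al. 2017). To apply these results to a union, one would first have to cluster the signals. However, the clusters can all have the same mean and covariance. Their transforms may also share rows, or differ by an arbitrarily small amount. Viewed as a union of subspaces, the model has $K\binom ns$ components, which is too many to treat individually.

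### 1.2 Our Contributions

#### 1.2.1 Learning a Union from Its Hyperplanes

Each row of $W_k$ is orthogonal to a constant fraction of cluster $k$. We search for the rows through this property, and cluster afterwards.

A direction that is nearly orthogonal to a fraction of order $1/K$ of the support subspaces must lie near the span of $O(\log K)$ rows of one transform. Our main technical result is that a semidefinite relaxation of degree $O(\log K)$ captures this fact, in a neighborhood of any size around any point. We use it to locate the rows at finer and finer scales. A counting argument bounds both the number of candidates and the number of scales that must be visited.

#### 1.2.2 Highlights

For equal weights and $n\ge C\log 2K$, our results are as follows.

(i) We compute, in time $(nK)^{O(\log 2K)}$, a finite list that contains every row of every transform exactly, up to scaling (Theorem 1).

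(ii) Under a spark condition, we recover the transforms, the clusters and the codes (Theorem 2). For $2s\le n$, this is the condition of Wen et al. (2015, Proposition 2). For orthogonal transforms, the output is a global minimizer of (P1).

(iii) For Bernoulli supports, we identify the set of rows without the spark condition (Theorem 3). Grouping the rows into transforms requires some additional condition (Proposition 1).

The results concern noiseless data and exact real arithmetic. The constant in the exponent depends on the conditioning and on the code distribution. It is large, and we do not propose the algorithm as a practical method.

#### 1.2.3 Related Work

The closest results are those of Barak et al. (2015) and Ma et al. (2016) on dictionary learning by sums of squares. For a dictionary of spectral norm $\sigma$, Theorem 1.7 of Ma et al. approximates the atoms within $O(\sqrt\eta)$ in time $n^{O(D)}$, where $D=O(\eta^{-1}\log\sigma)$. It requires a relative sparsity of at most $D^{-O(D)}$. For a union of $K$ orthonormal bases, $\sigma=\sqrt K$. The permitted sparsity therefore tends to zero as $K$ grows or as $\eta$ decreases, and the exponent grows as $\eta$ decreases. That theorem does not group the atoms, or separate nearby ones. Our algorithm is exact, allows any constant relative sparsity, and recovers the grouping. Other guarantees for overcomplete dictionaries assume incoherence and at most about $\sqrt n$ non-zeros (Arora et al. 2014), or a random dictionary (Novikov and White 2022).

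Mixtures of hyperplanes and of linear regressions were learned in quasi-polynomial time by Diakonikolas and Kane (2020). Cao et al. (2026) obtain polynomial time for regressions, independently of their separation. These models have one linear constraint per component and a known Gaussian law in the other directions. Our outer loop has the same outline as that of Cao et al.: it halves errors using Gaussian weights, jumps across empty scales by least squares, and prunes. The halving and pruning steps need different arguments here, because our clusters are non-Gaussian, have unknown covariances, and admit a continuum of heavy hyperplanes. The clustering algorithm of Anderson et al. (2024) for centered Gaussian mixtures has a cost that grows with the number of Gaussian components, which here is at least exponential in $n$.

Reweighting solutions of relaxations, including within a small subspace, follows Barak et al. (2015, 2017). Our rounding adapts the Gaussian matrix argument of Ma et al. (2016). Analytic extrapolation, used for Theorem 3, is familiar from population recovery (Moitra and Saks 2013).

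#### 1.2.4 Organization

Section 2 specifies the model, and Sect. 3 describes the algorithm. Section 4 states and proves the guarantees. Section 5 concludes. The Appendix lists the standard results that we use.

## 2 Signal Model and Its Properties

### 2.1 The Random Union of Transforms Model

Fix $\kappa\ge1$ and $\tau\in(0,1/2]$. All constants, including those in $O(\cdot)$, depend only on $\kappa$ and $\tau$. We write $\|\cdot\|$ for the Euclidean and spectral norms.

**Assumption 1** The transforms $W_1,\dots,W_K\in\mathbb R^{n\times n}$ are invertible, and $\|W_kW_l^{-1}\|\le\kappa$ for all $k,l$.

This holds, for example, if all their singular values lie in $[1,\kappa]$.

**Assumption 2** The signals are independent copies of $y=W_k^{-1}x$. The label $k$ has probability $\pi_k\ge\alpha$. The support $S$ of $x$ is independent of $k$. For some $\rho\in[\tau,1-\tau]$, it follows one of two models:

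- **(U)** $S$ is a uniformly random subset of $\{1,\dots,n\}$ of size $s=\rho n$.
- **(B)** $S$ contains each index independently with probability $\rho$.

Finally, $x_j=\sqrt{b_j}\,g_j$, where $b_j\in[\tau,1]$ for $j\in S$, $b_j=0$ otherwise, and $g\sim N(0,I)$ is independent of $(k,S,b)$.

The joint law of the non-zero variances $b_j$ is unknown, and may depend on $k$ and $S$ in any way. The Bernoulli–Gaussian model is a special case. The algorithm is given $\kappa,\tau,\alpha$ and the signals. Note that $K\le1/\alpha$.

**Assumption 3** We have $n\ge C_0\log(2/\alpha)$, for a sufficiently large constant $C_0$.

### 2.2 Normalization and Parameters

Put $\theta=\tau^2$ and $C=\mathbb E\,yy^T$. The eigenvalues of $W_lCW_l^T$ lie in $[\theta/\kappa^2,\kappa^2]$, and $\mathbb E\|W_ly\|^4=O(n^2)$. By Chebyshev's inequality, $O(n^2)$ signals give an estimate with $C/2\preceq\hat C\preceq2C$, with probability $0.999$. If we replace $y$ by $\frac{\tau}{\sqrt2\kappa}\hat C^{-1/2}y$, the new transforms have singular values in $[1,2\kappa^2/\tau]$. This change of variables is undone at the end. After renaming $\kappa$, **we assume that all singular values of the $W_k$ lie in $[1,\kappa]$.**

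Let $w_{kj}$ be the rows of $W_k$, and $a_{kj}$ the columns of $W_k^{-1}$. Given $(k,b)$, the signal is centered Gaussian with covariance

$$\Sigma=\sum_jb_j\,a_{kj}a_{kj}^T\preceq I.$$

Let $H_{k,J}=\operatorname{span}\{w_{kj}:j\in J\}$. Its orthogonal complement is spanned by the $a_{kj}$ with $j\notin J$. Since $z=\sum_j\langle a_{kj},z\rangle w_{kj}$, we have

$$\operatorname{dist}(z,H_{k,J})^2\le\kappa^2\sum_{j\notin J}\langle a_{kj},z\rangle^2. \tag{1}$$

We set

$$m=\frac n\alpha,\qquad \ell=\Big\lceil\log\frac{20}{\alpha\tau}\Big\rceil,\qquad r=\Big\lceil\frac{57\ell}\theta\Big\rceil,\qquad T=2\ell+2r\log\frac1\theta,\qquad r'=\Big\lceil\frac{3T}\theta\Big\rceil,\qquad c=\frac{\theta}{74\kappa^2}.$$

The ratio $T/\ell$ is bounded. We can therefore choose a constant $\varepsilon\in(0,10^{-4}]$, and then a constant integer $C_1\ge2$, such that

$$\frac{36\kappa^2T\varepsilon}{\theta\ell}\le10^{-4},\qquad \big(e(C_1+1)\big)^3e^{-c\varepsilon(C_1-1)}\le e^{-1}. \tag{2}$$

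Finally, let $d=C_1r$ and $\beta^2=\ell/(12\varepsilon)$. The numbers $r,T,r',d$ are all $O(\ell)$. By Assumption 3, we have $2r\le r'\le\tau n/2$ and $d\le n$.

### 2.3 Properties of the Model

**Lemma 1** *The following hold for every label $k$.*

*(a) For every $J$, we have $\mathbb E[\prod_{j\in J}(1-b_j)\mid k]\le(1-\theta)^{|J|}$.*

*(b) If $|J|\le r'$ and $i\notin J$, then $\mathbb P(S\cap J=\emptyset)\ge\theta^{|J|}$ and $\mathbb E[b_i\mathbf 1\{S\cap J=\emptyset\}\mid k]\ge\theta^{|J|+1}$.*

*(c) Suppose $\mathbb E[\exp(-\gamma z^T\Sigma z/2)\mid k]\ge e^{-L}$, where $\gamma,L>0$. Then there is a set $J$ with $|J|\le3L/\theta$ and $\sum_{j\notin J}\langle a_{kj},z\rangle^2\le3L/(\theta\gamma)$.*

*Proof* In both support models, $\mathbb P(S\cap J=\emptyset)\le(1-\rho)^{|J|}$. Using $1-b_j\le(1-\tau)+\tau\mathbf 1\{j\notin S\}$ and expanding the product gives the bound $(1-\tau\rho)^{|J|}$. This proves (a).

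For (b), reveal the indices of $J$ one at a time. Given that the previous ones lie outside $S$, the next does so with probability at least $\tau/2\ge\theta$. This remains true if we also condition on $i\in S$. That event has probability at least $\tau$, and implies $b_i\ge\tau$.

For (c), put $\sigma_j=\gamma\langle a_{kj},z\rangle^2$. By convexity, $e^{-b_j\sigma_j/2}\le e^{-\sigma_j/2}+(1-e^{-\sigma_j/2})(1-b_j)$. Expanding the product and applying (a), we get

$$e^{-L}\le\prod_j\big(1-\theta(1-e^{-\sigma_j/2})\big)\le\exp\Big(-\frac\theta3\sum_j\min(1,\sigma_j)\Big).$$

Now take $J=\{j:\sigma_j\ge1\}$. □

Assumptions 1–3 alone do not allow the rows to be grouped into transforms.

**Proposition 1** *Under model (B) with $K=2$, no algorithm whose sample size depends only on $n,\kappa,\tau,\alpha$ can group the rows correctly with probability $2/3$ on all instances.*

*Proof* Take equal weights, and unit variances on the support. All transforms below contain the rows $e_3,\dots,e_n$. Let $e_1'=e_1+\delta e_2$ and $e_2'=e_2+\delta e_1$. In one union, the remaining rows are paired as $\{e_1,e_2\},\{e_1',e_2'\}$. In another, they are paired as $\{e_1,e_2'\},\{e_1',e_2\}$.

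In both unions, $(y_1,y_2)$ is independent of the other coordinates. It vanishes with probability $(1-\rho)^2$. It has a Gaussian part of mass $\rho(1-\rho)/2$ on each of the same four lines, and a part of mass $\rho^2$ that is a mixture of two planar Gaussians. As $\delta\to0$, each of these Gaussians tends to the standard one on its line or plane. The total variation distance between the two signal laws thus tends to zero. □

## 3 Transform Recovery Algorithm and Properties

### 3.1 Algorithm

The algorithm maintains a scale $R$ and a set of centers. For each row not yet found, some center lies within distance $1$ of a multiple of that row of length $R$. A *local covering step* reduces this distance. A *pruning and rescaling step* then increases $R$.

#### 3.1.1 Local Covering Step

We describe the procedure $\mathrm{Cover}(\xi)$ for a center $\xi\in\mathbb R^n$. A *form* is a homogeneous polynomial in $u=(t,v)\in\mathbb R\times\mathbb R^n$. The coordinate $t$ has index $0$. We identify quadratic forms with symmetric matrices. Define

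$$h(u)=\sum_{i=0}^d\binom di\frac{(-1/2)^i}{(2i-1)!!}\,\|u\|^{2(d-i)}\;\mathbb E\Big[e^{-\langle\xi,y\rangle^2/2}\langle t\xi+v,y\rangle^{2i}\Big], \tag{3}$$

where $(-1)!!=1$. Let $\hat h$ be the empirical version of $h$, computed from fresh signals.

The procedure builds a list of offsets $v_1,v_2,\dots$, which is initially empty. It seeks a linear functional $\tilde{\mathbb E}$ on forms of degree $2d$ such that

$$\begin{aligned}&\tilde{\mathbb E}\,\|u\|^{2d}=1,\qquad \tilde{\mathbb E}\,f_0^2\ge0,\qquad \tilde{\mathbb E}\,\hat h\ge7e^{-\ell},\\ &\tilde{\mathbb E}\big[f^2\,(t^2-\|u\|^2/3)\big]\ge0,\qquad \tilde{\mathbb E}\big[f^2\,(\|v-tv_i\|^2-t^2/25)\big]\ge0\ \ \forall\, i,\end{aligned} \tag{P2}$$

for all forms $f_0$ of degree $d$ and $f$ of degree $d-1$. This is a semidefinite feasibility problem. We run the ellipsoid method on it for $m^{O(\ell)}$ steps. If no solution is found, the procedure returns the points $\xi+v_i$.

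Given a solution, define

$$M_f=\frac{\tilde{\mathbb E}[f^2uu^T]}{\tilde{\mathbb E}[f^2\|u\|^2]}$$

for every $f$ of degree $d-1$ with non-zero denominator. One *rounding trial* draws an $(n+1)\times(n+1)$ matrix $\Gamma$ with independent $N(0,1)$ entries. It finds an $f$ maximizing $\operatorname{tr}(\Gamma M_f)$, which is an eigenvalue problem. With $M=M_f$, it proposes

$$\hat v=(M_{10},\dots,M_{n0})^T/M_{00}.$$

A point $z$ *passes the test* if the mean of $\cos(\beta\langle z,y\rangle)$ over fresh signals is at least $2e^{-T}$. A proposal is accepted if $\|\hat v\|\le2$, its distance to every earlier offset is at least $1/10$, and $\xi+\hat v$ passes the test. The first accepted proposal joins the list, and (P2) is solved again. If a prescribed number of trials yields no accepted proposal, the algorithm aborts.

#### 3.1.2 Pruning and Rescaling Step

This step uses one fixed *reference sample* $y_1,\dots,y_{N_0}$, with $N_0=m^{O(1)}$. For $z\in\mathbb R^n$, let

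$$\mathcal I(z)=\{i:|\langle z,y_i\rangle|\le\|y_i\|\},\qquad G(z)=\sum_{i\in\mathcal I(z)}y_iy_i^T.$$

Let $\mu_1(z)\le\mu_2(z)$ be the two smallest eigenvalues of $G(z)$, and let $\hat w(z)$ be a unit eigenvector for $\mu_1(z)$.

Points with small $\mu_2$ are discarded. This prevents the search from following the continuum of sparse combinations of rows. When $\mu_1$ is very small, $\hat w(z)$ is accurate enough to skip many scales. Figure 1 gives the details.

> **Algorithm A1**
>
> **Initialize:** $R=1$, centers $\mathcal C=\{0\}$, output $\mathcal L=\emptyset$. **Repeat:**
>
> 1. Let $Z$ be the union of $\mathrm{Cover}(\xi)$ over $\xi\in\mathcal C$.
> 2. Delete each $z\in Z$ with $\big|\|z\|-R\big|>1/4$ or $\mu_2(z)<1$.
> 3. For each remaining $z$ with $\mu_1(z)=0$, add $\hat w(z)$ to $\mathcal L$ and delete $z$.
> 4. Replace $Z$ by a maximal subset with pairwise distances above $1/4$. If $Z$ is empty, return $\mathcal L$.
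> 5. Let $\mu=\max_{z\in Z}\mu_1(z)$. If $(2\mu)^{-1/2}\le2R$, set $R\leftarrow2R$ and $\mathcal C=\{2z:z\in Z\}$. Otherwise, set $R\leftarrow(2\mu)^{-1/2}$ and $\mathcal C=\{R\hat w(z):z\in Z\}$.

**Fig. 1** Algorithm A1 for listing the rows of a union of transforms

#### 3.1.3 Clustering and Sparse Coding

Given $\mathcal L$ and a new signal $y$, let $E(y)$ be the orthogonal complement of the span of $\{z\in\mathcal L:\langle z,y\rangle=0\}$. Two training signals are *linked* if

$$\dim\big(E(y)+E(y')\big)<\min\{n,\ \dim E(y)+\dim E(y')\}. \tag{4}$$

The clusters are the connected components of this relation. Within a cluster, the *zero set* of $z\in\mathcal L$ is the set of signals orthogonal to $z$. The vectors whose zero sets are maximal under inclusion, taken up to sign, form the rows of that cluster's transform. Applying the transform gives the codes.

### 3.2 Computational Cost

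We count operations on real numbers, including comparisons, elementary functions and Gaussian draws. As in Wen et al. (2015, Assumption 1), eigendecompositions are taken to be exact, at polynomial cost.

Problem (P2) has $n^{O(\ell)}$ variables. We show below that the numbers of offsets, trials, centers and rounds are all $m^{O(\ell)}$ with high probability. The algorithm aborts if it exceeds these bounds. The clustering step is polynomial in $n$, $|\mathcal L|$ and the number of training signals.

## 4 Recovery Analysis

### 4.1 Main Results

Assumptions 1–3 hold throughout.

**Theorem 1** *Algorithm A1 uses $(n/\alpha)^{O(\log(2/\alpha))}$ signals and operations. With probability at least $0.99$, its output $\mathcal L$ contains a unit multiple of every row of every $W_k$.*

We call such a list *complete*. It may contain other vectors as well. The next two theorems remove them. Recall that the spark of a matrix is the least number of linearly dependent columns.

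**Theorem 2** *Let $s=\rho n$ under model (U), and $s=n$ under model (B). Suppose that*

$$\operatorname{spark}\big[\,W_k^{-1}\mid W_l^{-1}\,\big]>\min(2s,n)\qquad\forall\, k\ne l. \tag{5}$$

*Let $\mathcal L$ be complete. Draw $N$ new signals, where $C_2\alpha^{-1}\log m\le N\le e^{\theta n/3}$ for a suitable constant $C_2$. With probability at least $0.99$, the procedure of Sect. 3.1.3 returns their true clustering. It also returns every $W_k$ and all the codes, up to the order and scaling of rows.*

The range for $N$ is non-empty by Assumption 3. Condition (5) holds for almost every choice of transforms. In particular, it holds for transforms that are arbitrarily close to each other.

**Corollary 1** *Suppose in addition that the supports follow (U) and the original transforms are orthogonal. If the recovered rows are scaled to norm $1/\sqrt2$, then the output in Theorem 2 is a global minimizer of (P1).*

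**Theorem 3** *Under model (B) with known $\rho$, and without condition (5), the set of rows of $W_1,\dots,W_K$ can be recovered exactly, up to scaling. This takes $(n/\alpha)^{O(\log(2/\alpha))}$ signals and operations, and succeeds with probability at least $0.98$.*

### 4.2 Proofs

We establish the following properties in turn.

(i) The polynomial $h$ is large at every row near the center.

(ii) Every solution of (P2) can be reweighted to concentrate near a sparse combination of rows.

(iii) Rounding finds such a reweighting.

(iv) The local covering step stops quickly and misses no row.

(v) Up to polynomial factors, $G(z)$ takes few values.

(vi) Algorithm A1 finds all rows, using few centers and few rounds.

These give Theorem 1. The other two theorems use only the completeness and size of $\mathcal L$.

#### 4.2.1 Proof of Theorem 1

Fix a center $\xi$. For each realization of $(k,b)$, put

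$$V=\xi^T\Sigma\xi,\qquad\Sigma'=\Sigma-\frac{\Sigma\xi\xi^T\Sigma}{1+V},\qquad F(u)=(t\xi+v)^T\Sigma'(t\xi+v).$$

The Cauchy–Schwarz inequality gives $\Sigma'\succeq\Sigma/(1+V)$. Since $\xi^T\Sigma'\xi=V/(1+V)\le1$ and $\Sigma'\preceq I$, we have $0\le F(u)\le(|t|+\|v\|)^2\le2\|u\|^2$.

**Lemma 2** *We have*

$$h(u)=\mathbb E\Big[(1+V)^{-1/2}\big(\|u\|^2-F(u)/2\big)^d\Big]. \tag{6}$$

*If $\xi+v^*$ is a multiple of a row and $\|v^*\|\le1$, then $u^*=(1,v^*)$ satisfies $h(u^*)\ge14e^{-\ell}\|u^*\|^{2d}$. With $m^{O(\ell)}/\delta$ signals, the coefficient vector of $\hat h-h$ has $\ell_1$ norm at most $e^{-\ell}$ with probability at least $1-\delta$.*

*Proof* Multiplying the measure $N(0,\Sigma)$ by $e^{-\langle\xi,y\rangle^2/2}$ gives $(1+V)^{-1/2}N(0,\Sigma')$. The expectation in (3) is thus $(2i-1)!!\,\mathbb E[(1+V)^{-1/2}F(u)^i]$. This proves (6).

Suppose $\xi+v^*$ is a multiple of $w_{kj}$. With probability at least $\alpha\tau\ge20e^{-\ell}$, the label is $k$ and $j\notin S$. Then $\Sigma(\xi+v^*)=0$, so $F(u^*)=0$ and $V=v^{*T}\Sigma v^*\le1$. All other contributions to (6) are non-negative, and $20/\sqrt2>14$.

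Finally, put $\eta=|\langle\xi,y\rangle|$. The version of (3) computed from one signal has coefficients of $\ell_1$ norm at most $e^{-\eta^2/2}\big(n+1+(\eta+\|y\|_1)^2\big)^d$. We have $\sup_\eta e^{-\eta^2}\eta^{4d}\le(2d)^{2d}$ and $\mathbb E\|y\|_1^{4d}\le(4dn^2)^{2d}$. The second moment of this norm is therefore $n^{O(d)}$, uniformly in $\xi$. Chebyshev's inequality completes the proof. □

Now assume that $\hat h$ has this accuracy, and let $\tilde{\mathbb E}$ solve (P2). The value of $\tilde{\mathbb E}$ on any monomial lies in $[-1,1]$. For squares this follows by expanding $\|u\|^{2d}$, and for other monomials by Cauchy–Schwarz. Hence

$$\tilde{\mathbb E}\,h\ge6e^{-\ell}. \tag{7}$$

Each $M_f$ is positive semidefinite with unit trace, and satisfies $(M_f)_{00}\ge1/3$. Define

$$\lambda(A)=\max_f\operatorname{tr}(AM_f).$$

We use two rules. If $0\preceq A\preceq A'$ are quadratic forms and $\sigma$ is a sum of squares of degree $2(d-i)$, then

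$$0\le\tilde{\mathbb E}[\sigma A^i]\le\tilde{\mathbb E}[\sigma A'^{\,i}],\qquad\tilde{\mathbb E}[\sigma A^i]\le\lambda(A)^i\,\tilde{\mathbb E}[\sigma\|u\|^{2i}]. \tag{8}$$

Here $A^i$ is the $i$th power of the polynomial $A(u)$. Products of positive semidefinite quadratic forms are sums of squares, so both rules follow by replacing one factor at a time. A square $f^2$ with $\tilde{\mathbb E}[f^2\|u\|^2]=0$ causes no difficulty, because then $\tilde{\mathbb E}[f^2uu^T]=0$.

Let $\hat H_{k,J}=\{(t,v):t\xi+v\in H_{k,J}\}$. This subspace has dimension $|J|+1$. The next lemma is the main step.

**Lemma 3** *There are a label $k$, a set $J$ with $|J|\le2r$, and a unit vector $p\in\hat H_{k,J}$ such that $\lambda(pp^T)>1-\varepsilon$.*

*Proof* Suppose not. Let $\Psi=\tilde{\mathbb E}(\|u\|^2-F/2)^d$. This is a function of $(k,b)$ with values in $[0,1]$, and $\tilde{\mathbb E}h\le\mathbb E\Psi$ by (6). We show that $\mathbb E\Psi\le4e^{-\ell}$, which contradicts (7).

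*Realizations with $V>36$.* We have $\Sigma'\xi=\Sigma\xi/(1+V)$ and $|v^T\Sigma\xi|\le\sqrt V\|v\|$. Therefore

$$F(u)\ge\frac{Vt^2-\sqrt V\|u\|^2}{1+V}.$$

It follows that $\operatorname{tr}(FM_f)\ge(V/3-\sqrt V)/(1+V)\ge1/7$ for every $f$. By (8), $\Psi\le(13/14)^d\le e^{-\ell}$.

*Labels with $\mathbb P(V\le36\mid k)<e^{-\ell}$.* Their realizations with $V\le36$ contribute at most $e^{-\ell}$ in total.

*The remaining labels.* Fix such a label $k$. It suffices to prove that

$$\mathbb E[\Psi\,\mathbf 1\{V\le36\}\mid k]\le2e^{-\ell}. \tag{9}$$

We have $\mathbb E[e^{-\ell V/2}\mid k]\ge e^{-19\ell}$. Lemma 1(c) gives a set $J_0$ with $|J_0|\le r$ and $\sum_{j\notin J_0}\langle a_{kj},\xi\rangle^2\le57/\theta$. Consequently,

$$\sum_{j\notin J_0}\langle a_{kj},t\xi+v\rangle^2\le(57/\theta+1)\|u\|^2.$$

The forms

$$P_j=\frac\theta{74}\langle a_{kj},t\xi+v\rangle^2\quad(1\le j\le n,\ j\notin J_0),\qquad P_0=\|u\|^2-\sum_{j\ge1,\,j\notin J_0}P_j$$

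are thus positive semidefinite, and they sum to $\|u\|^2$. When $V\le36$, we have $\Sigma'\succeq\Sigma/37$, and so

$$\|u\|^2-F/2\ \preceq\ A_b:=P_0+\sum_{j\ge1,\,j\notin J_0}(1-b_j)P_j.$$

Since $A_b\succeq0$ for every $b$, the left side of (9) is at most $\mathbb E[\tilde{\mathbb E}A_b^d\mid k]$.

Expand $A_b^d$ as a sum over words $(j_1,\dots,j_d)$. The numbers $\tilde{\mathbb E}[P_{j_1}\cdots P_{j_d}]$ form a probability distribution on words. By Lemma 1(a), a word with $i$ distinct non-zero letters has expected coefficient at most $(1-\theta)^i$. Words with $i>r$ therefore contribute at most $(1-\theta)^r\le e^{-\ell}$.

For a word with $i\le r$, record the positions where its distinct non-zero letters $l_1,\dots,l_i$ first occur. All other positions carry letters from $\{0,l_1,\dots,l_i\}$. The total probability of these words is at most

$$\sum_{i\le r}\binom di\sum_{l_1,\dots,l_i}\tilde{\mathbb E}\Big[P_{l_1}\cdots P_{l_i}\,(P_0+P_{l_1}+\dots+P_{l_i})^{d-i}\Big], \tag{10}$$

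where the inner sum is over tuples of distinct non-zero letters.

Fix one tuple. Put $\sigma=P_{l_1}\cdots P_{l_i}$ and $J=J_0\cup\{l_1,\dots,l_i\}$, and let $\Pi$ project onto $\hat H_{k,J}$. Changing $v$ alone shows that $\operatorname{dist}(u,\hat H_{k,J})\le\operatorname{dist}(t\xi+v,H_{k,J})$. By (1),

$$P_0+P_{l_1}+\dots+P_{l_i}=\|u\|^2-\sum_{j\ge1,\,j\notin J}P_j\ \preceq\ (1-c)\|u\|^2+c\|\Pi u\|^2. \tag{11}$$

By Lemma 9, for $a\le d$, the form $\|\Pi u\|^{2a}$ is an average of $\langle p,u\rangle^{2a}$ over unit $p\in\hat H_{k,J}$, times a factor of at most $\binom{2d+2r}{2r}$. We assumed that $\lambda(pp^T)\le1-\varepsilon$ for all these $p$. Hence, for $a\le d-i$, (8) gives

$$\tilde{\mathbb E}\big[\sigma\|u\|^{2(d-i-a)}\|\Pi u\|^{2a}\big]\le\binom{2d+2r}{2r}(1-\varepsilon)^a\,\tilde{\mathbb E}\big[\sigma\|u\|^{2(d-i)}\big].$$

By (11) and the binomial theorem, the term of (10) for this tuple is at most

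$$\binom{2d+2r}{2r}(1-c\varepsilon)^{d-i}\,\tilde{\mathbb E}\big[\sigma\|u\|^{2(d-i)}\big].$$

For each $i$, the last factors sum to at most $1$ over all tuples. Since $d=C_1r$, we conclude from (2) that (10) is at most

$$(eC_1)^r\big(e(C_1+1)\big)^{2r}e^{-c\varepsilon(C_1-1)r}\le e^{-r}\le e^{-\ell}.$$

This proves (9). □

The algorithm does not know $p$. The following lemma shows that it does not need to.

**Lemma 4** *Let $p,k,J$ be as in Lemma 3. With probability at least $m^{-O(\ell)}$, a rounding trial proposes $\hat v$ such that*

$$\|\hat v\|\le2,\qquad\|\hat v-v_i\|\ge1/10\ \ \forall\, i,\qquad\operatorname{dist}(\xi+\hat v,H_{k,J})^2\le24\varepsilon.$$

*Proof* Let $\mathcal H$ be the space of forms of degree $d-1$ with inner product $\tilde{\mathbb E}[ff'\|u\|^2]$. Let $\mathcal H'$ be the space of forms of degree $d$ with inner product $\tilde{\mathbb E}[ff']$. In both, we factor out the null vectors.

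Multiplication by $u_a$ defines a map $U_a:\mathcal H\to\mathcal H'$, and $\sum_aU_a^*U_a=I$. By Lagrange's identity, $\|u\|^2\sum_af_a^2-(\sum_au_af_a)^2$ is a sum of squares. The map $(f_a)\mapsto\sum_aU_af_a$ is therefore a contraction, which means that $\sum_aU_aU_a^*\preceq I$. The operators $X_{ab}=U_a^*U_b=U_b^*U_a$ are self-adjoint, and

$$\sum_{a,b}X_{ab}^2=\sum_aU_a^*\Big(\sum_bU_bU_b^*\Big)U_a\preceq I.$$

Put $X(A)=\sum_{a,b}A_{ab}X_{ab}$. For unit $f\in\mathcal H$, we have $\langle f,X(A)f\rangle=\operatorname{tr}(AM_f)$. In particular, $\|X(pp^T)\|\le1$.

Write $\Gamma=\gamma pp^T+\Gamma'$, where $\gamma=p^T\Gamma p$ is standard normal and independent of $\Gamma'$. Let $\chi=2+\sqrt{2\log(8\dim\mathcal H)}$, so that $\chi^2=O(d\log n)$. By Lemma 10, $\|X(\Gamma)\|\le\chi-2$ with probability at least $3/4$. Also, $|\gamma|\le2$ with probability above $3/4$. Thus $\|X(\Gamma')\|\le\chi$ with probability at least $1/2$.

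Independently, $\gamma\ge2\chi/\varepsilon$ with probability $m^{-O(\ell)}$. When both events occur, the maximizer $M$ satisfies $\gamma\,p^TMp+\chi\ge\gamma\lambda(pp^T)-\chi$. Hence

$$\operatorname{tr}\big((I-pp^T)M\big)\le2\varepsilon.$$

Splitting the coordinate vector $e_0$ along $p$ and $p^\perp$ gives $1/\sqrt3\le\|M^{1/2}e_0\|\le|p_0|+\sqrt{2\varepsilon}$. So $|p_0|\ge1/2$. Write $p=p_0(1,v_p)$. Then $\xi+v_p\in H_{k,J}$ and $\|v_p\|\le\sqrt3$.

For $x\in\mathbb R^n$, let $D_x(u)=\|v-tx\|^2$. Expanding shows that

$$\frac{\operatorname{tr}(D_xM)}{M_{00}}=\|x-\hat v\|^2+\frac{\operatorname{tr}(D_{\hat v}M)}{M_{00}}. \tag{12}$$

The matrix $D_{v_p}$ annihilates $p$ and has norm $1+\|v_p\|^2\le4$. So $D_{v_p}\preceq4(I-pp^T)$. For $x=v_p$, the left side of (12) is thus at most $24\varepsilon$, and so is each term on the right. This gives the first and third claims. For $x=v_i$, the left side is at least $1/25$ by (P2). Hence $\|v_i-\hat v\|^2\ge1/25-24\varepsilon\ge1/100$. □

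Call a point *admissible* if it lies within $1/100$ of some $H_{k,J}$ with $|J|\le r'$.

**Lemma 5** *Suppose the empirical mean in the test has error at most $e^{-T}$.*

*(a) If $\operatorname{dist}(z,H_{k,J})^2\le24\varepsilon$ with $|J|\le2r$, then $z$ passes.*

*(b) If $z$ passes, then it is admissible.*

*(c) A ball of radius $B\ge1$ contains at most $K(n+1)^{r'}(26B)^{r'}$ admissible points with pairwise distances at least $1/10$.*

*Proof* The true mean is $\mathbb E\exp(-\beta^2z^T\Sigma z/2)$. In (a), we have $z^T\Sigma z\le24\varepsilon$ whenever the label is $k$ and $S\cap J=\emptyset$. By Lemma 1(b), the mean is at least $\alpha\theta^{2r}e^{-\ell}\ge3e^{-T}$.

In (b), the true mean is at least $e^{-T}$, and so is the conditional mean for some label. Lemma 1(c), (1) and (2) give a set with $|J|\le r'$ and $\operatorname{dist}(z,H_{k,J})^2\le3\kappa^2T/(\theta\beta^2)\le10^{-4}$.

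For (c), there are at most $K(n+1)^{r'}$ subspaces. The points near one of them have projections onto it at pairwise distances at least $0.08$. Comparing volumes bounds their number by $(1+25B)^{r'}$. □

**Lemma 6** *For any $\xi$ and $\delta\in(0,1)$, $\mathrm{Cover}(\xi)$ can be run with $m^{O(\ell)}/\delta$ signals and operations so that the following holds with probability at least $1-\delta$. It returns at most $m^{O(\ell)}$ points, all admissible. Every multiple of a row within distance $1$ of $\xi$ lies within $1/4$ of a returned point.*

*Proof* While the tests are accurate, Lemma 5(b,c) bounds the number of accepted offsets by $m^{O(\ell)}$. By Lemmas 4 and 5(a), each solution of (P2) yields an accepted offset within $m^{O(\ell)}\log(2/\delta)$ trials, except with total probability $\delta/3$. Lemma 2 and Hoeffding's inequality make $\hat h$ and all the tests accurate, except with probability $2\delta/3$. It remains to show that the procedure cannot stop too early.

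Suppose $\xi+v^*$ is a multiple of a row, $\|v^*\|\le1$, and $\|v^*-v_i\|>1/4$ for all current offsets. Consider the polynomials

$$\hat h-7e^{-\ell}\|u\|^{2d},\qquad t^2-\|u\|^2/3,\qquad\|v-tv_i\|^2-t^2/25.$$

At $u^*=(1,v^*)$, they are at least $6e^{-\ell}$, $1/3$ and $1/50$, respectively. Their gradients near $u^*$ have norm $m^{O(\ell)}$. They therefore keep half of these bounds on a cube around $u^*$ of side $\Delta=m^{-O(\ell)}$. Averaging over this cube and normalizing gives a solution of (P2).

The orthonormal Legendre polynomials of the cube of degree at most $d$ have coefficients of size $\Delta^{-O(d)}$. Hence, for any $f$ of degree at most $d$, the mean of $f^2$ over the cube is at least $(\Delta/n)^{O(d)}$ times the sum of the squared coefficients of $f$. All inequalities in (P2) thus survive when the values of this solution on monomials are perturbed by $m^{-O(\ell^2)}$.

Within the hyperplane $\tilde{\mathbb E}\|u\|^{2d}=1$, the feasible set therefore contains a ball of radius $m^{-O(\ell^2)}$. It lies in a ball of radius $m^{O(\ell)}$, and eigendecomposition provides an exact separation oracle. By Lemma 11, the ellipsoid method finds a solution in $m^{O(\ell)}$ steps. □

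We turn to the outer loop. Let $\Pi_{k,J}$ project onto $H_{k,J}$.

**Lemma 7** *There are $N_0,B_1,B_2=m^{O(1)}$ such that the reference sample has the following properties with probability at least $0.998$.*

*(a) We have $\sum_i\|y_i\|^2\le B_1$.*

*(b) If $|J|\le r'$ and $\operatorname{dist}(z,H_{k,J})\le1$, then $G(z)\succeq I-\Pi_{k,J}$.*

*(c) There is a family $\mathcal Q$ of $m^{O(\ell)}$ positive semidefinite matrices such that every admissible $z$ satisfies $Q/2\preceq G(z)\preceq B_2Q$ for some $Q\in\mathcal Q$.*

*Proof* By Markov's inequality, (a) holds with $B_1=1000nN_0$, with probability $0.999$.

For (b), every $y_i$ orthogonal to $H_{k,J}$ has its index in $\mathcal I(z)$. So it suffices to bound the sum over these signals. The random matrix $yy^T\mathbf 1\{\text{label }k,\ S\cap J=\emptyset\}$ has range in $H_{k,J}^\perp$. By Lemma 1(b), its mean dominates

$$\alpha\theta^{r'+1}\kappa^{-2}(I-\Pi_{k,J})=m^{-O(1)}(I-\Pi_{k,J}).$$

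Its expected squared Frobenius norm is at most $3n^2$. By Chebyshev's inequality, its sum over a batch of $m^{O(1)}$ signals dominates $I-\Pi_{k,J}$ with probability at least $1/2$. One successful batch suffices. With $O(r'\log m)$ batches, every pair $(k,J)$ has one, with probability $0.999$.

For (c), let $\mathcal Q$ consist of all matrices

$$Q=I-\Pi_{k,J}+\sum_{i\in\mathcal I_0}y_iy_i^T,\qquad|J|\le r',\quad\mathcal I_0\subseteq\{1,\dots,N_0\},\quad|\mathcal I_0|\le r'.$$

There are $m^{O(\ell)}$ of them. Let $z$ lie within $1/100$ of $H_{k,J}$. Among the vectors $\Pi_{k,J}y_i$ with $i\in\mathcal I(z)$, choose a basis of their span of maximal volume. Let $\mathcal I_0$ be its index set. Then $Q\preceq2G(z)$ by (b).

By Cramer's rule and maximality, each $y_i$ with $i\in\mathcal I(z)$ can be written as

$$y_i=\sum_{l\in\mathcal I_0}c_ly_l+y_i',\qquad|c_l|\le1,\quad y_i'\perp H_{k,J}.$$

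Here $\|y_i'\|^2\le(r'+1)^2B_1$. Cauchy–Schwarz gives $y_iy_i^T\preceq\big(r'+(r'+1)^2B_1\big)Q$. Summing over $i$ proves (c). □

**Lemma 8** *Suppose the conclusions of Lemmas 6 and 7 hold, the former for each call made. Then Algorithm A1 has at most $m^{O(\ell)}$ centers in each round, stops after at most $m^{O(\ell)}$ rounds, and returns a complete list.*

*Proof* *No row is lost.* We claim that at the start of each round, every row not represented in $\mathcal L$ has a unit multiple $w$ with $\|\xi-Rw\|\le1$ for some $\xi\in\mathcal C$. This holds initially.

Step 1 gives a point $z$ with $\|z-Rw\|\le1/4$. By Lemma 7(b), $G(z)\succeq I-ww^T$. So $\mu_2(z)\ge1$, and $z$ survives Step 2. If $\mu_1(z)=0$, then $\hat w(z)=\pm w$ is added to $\mathcal L$. Otherwise, Step 4 leaves a point $z'$ with $\|z'-Rw\|\le1/2$, and the algorithm does not stop.

In the latter case, $\|2z'-2Rw\|\le1$. Also $G(z')\succeq I-ww^T$, and therefore

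$$\mu\ge\mu_1(z')\ge1-\langle\hat w(z'),w\rangle^2\ge\tfrac12\min_\pm\|\hat w(z')\pm w\|^2.$$

Both branches of Step 5 thus preserve the claim. It follows that $\mathcal L$ is complete when the algorithm stops.

*There are few centers.* Let $z$ survive Step 4, and take $Q$ from Lemma 7(c). The definition of $\mathcal I(z)$ gives $z^TG(z)z\le B_1$, so $z^TQz\le2B_1$. Since $\mu_2(z)\ge1$, the second smallest eigenvalue of $Q$ is at least $1/B_2$.

Fix a unit eigenvector $w_Q$ for the smallest eigenvalue of $Q$. Then $z$ lies within $\sqrt{2B_1B_2}$ of the line through $w_Q$. As $\big|\|z\|-R\big|\le1/4$, it lies within $2\sqrt{2B_1B_2}+1$ of one of $\pm Rw_Q$. The survivors thus lie in $2|\mathcal Q|$ balls of radius $m^{O(1)}$. By Lemma 5(c), there are $m^{O(\ell)}$ of them.

*There are few rounds.* Let $R_i$ be the scale at the start of round $i$, and let $\mu^{(i)}>0$ be the value of $\mu$ in that round. Using $z$ as a test vector for $G(z)$ gives

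$$\mu^{(i)}\le\frac{B_1}{(R_i-1/4)^2}\le\frac{2B_1}{R_i^2}.$$

Step 5 ensures that $R_{i+j}^2\ge4^{j-1}/(2\mu^{(i)})$ for $j\ge1$. Hence

$$\mu^{(i+j)}\le16B_14^{-j}\mu^{(i)}.$$

Assign to each round that reaches Step 5 the matrix $Q$ of a point attaining $\mu$. If rounds $i$ and $i+j$ receive the same $Q$, Lemma 7(c) gives $\mu^{(i+j)}\ge\mu^{(i)}/(2B_2)$. Then $4^j\le32B_1B_2$. Each $Q\in\mathcal Q$ is therefore assigned to $O(\log m)$ rounds. □

The bounds in Lemma 8 apply up to the first failure of a call. They limit the number of calls to some $N_1=m^{O(\ell)}$ that does not depend on $\delta$. Take $\delta=10^{-3}/N_1$ in Lemma 6. Adding the failure probabilities of the normalization, the reference sample and the calls proves Theorem 1. □

#### 4.2.2 Proof of Theorem 2 and Corollary 1

Let $y$ be a new signal with label $k$ and support $S$. Almost surely, a vector $z\in\mathcal L$ is orthogonal to $y$ exactly when it is orthogonal to all $a_{kj}$ with $j\in S$. The list contains multiples of all $w_{kj}$ with $j\notin S$. Hence

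$$E(y)=\operatorname{span}\{a_{kj}:j\in S\}. \tag{13}$$

This identity does not use (5).

Consider two signals with supports $S,S'$. If their labels differ, then by (5), any $\min(n,|S|+|S'|)$ of their active columns are independent. So they are not linked.

If their labels agree, the left side of (4) is $|S\cup S'|$. They are then linked unless their supports, or the complements of their supports, are disjoint. In either support model, these events have probabilities at most $e^{-\rho^2n}$ and $e^{-(1-\rho)^2n}$. Thus all pairs with equal labels are linked, except with probability $N^2e^{-\theta n}\le e^{-\theta n/3}$.

For each $k$ and $j\ne j'$, a signal has label $k$, $j\notin S$ and $j'\in S$ with probability at least $\alpha\theta$. All these patterns occur in the sample, except with probability $Kn^2e^{-\alpha\theta N}$. In that case, the zero sets of the rows of $W_k$ within cluster $k$ are pairwise incomparable.

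The zero set of any $z\in\mathcal L$ is the intersection of the zero sets of those rows $w_{kj}$ for which $\langle a_{kj},z\rangle\ne0$. It is therefore maximal exactly when $z$ is a multiple of one row. The two failure probabilities sum to at most $0.01$ for large $C_0$ and $C_2$. This proves Theorem 2.

In Corollary 1, each recovered transform is $1/\sqrt2$ times an orthogonal matrix. It thus minimizes $\|W\|_F^2-\log|\det W|=\sum_i(\sigma_i^2-\log\sigma_i)$, where the $\sigma_i$ are the singular values of $W$. All residuals vanish and all codes are $s$-sparse. Every summand of (P1) therefore takes its least possible value, as in Wen et al. (2015, Proposition 5). □

#### 4.2.3 Proof of Theorem 3

Let $\mathcal L$ be the complete list of Theorem 1, and fix $z\in\mathcal L$. Let $c_k\ge1$ be the number of indices $j$ with $\langle a_{kj},z\rangle\ne0$. The number

$$\pi(z)=\sum_{k:\,c_k=1}\pi_k$$

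is at least $\alpha$ if $z$ is a multiple of a row, and is zero otherwise. It suffices to estimate it within $\alpha/4$.

Put $q=1-\rho$. For a new signal, (13) reveals the support size $\nu=\dim E(y)$. Define the polynomial

$$\Phi_y(\zeta)=\frac1q\Big(\frac\zeta q\Big)^{n-\nu-1}\Big(\frac{1-\zeta}\rho\Big)^\nu$$

if $\langle z,y\rangle=0$, and set $\Phi_y=0$ otherwise. In the first case, $\nu\le n-1$ almost surely. Summing over the supports that avoid $c_k$ given indices yields

$$\mathbb E\,\Phi_y(\zeta)=\sum_k\pi_k\,\zeta^{c_k-1}.$$

The value of this polynomial at $\zeta=0$ is $\pi(z)$.

The map $\psi(\omega)=(q+\omega)/(1+q\omega)$ preserves the unit disk, and $\psi(-q)=0$. Let $\phi_i(y)$ be the $i$th Taylor coefficient of $\Phi_y\circ\psi$ at $0$. The function $(\mathbb E\Phi_y)\circ\psi$ is bounded by $1$ on the disk, so $|\mathbb E\phi_i(y)|\le1$. Therefore

$$\Big|\pi(z)-\mathbb E\sum_{i<L}(-q)^i\phi_i(y)\Big|\le\frac{q^L}{1-q}\le\frac\alpha8$$

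for some $L=O(\ell)$.

On the circle $|\omega|=1/n$, we have $|\psi(\omega)-q|\le2/n$. Hence $|\Phi_y(\psi(\omega))|\le\tau^{-1}e^{2/\tau}$ there. Cauchy's estimate gives $|\phi_i(y)|=O(n^i)$. The statistic $\sum_{i<L}(-q)^i\phi_i(y)$ is thus bounded by $n^{O(\ell)}$, and it can be computed by power series arithmetic. By Hoeffding's inequality, $m^{O(\ell)}$ signals estimate its mean within $\alpha/8$, for all $z\in\mathcal L$ at once, with probability $0.99$. □

## 5 Conclusions

We showed that a union of sparsifying transforms can be recovered exactly from unlabeled signals at any constant relative sparsity. For balanced clusters, the cost is polynomial for each fixed number of transforms, and quasi-polynomial in general. The transforms need only be well-conditioned relative to one another and satisfy a spark condition. The spark condition is needed only to turn the list of candidate rows into transforms.

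We have not shown that the cost can be made polynomial in both $n$ and $K$. Stability under a transform-domain residual, and recovery without a bound on the relative conditioning, also remain open.

## Appendix: Useful Lemmas

The first lemma follows from the standard formula for the moments of the uniform measure on a sphere.

**Lemma 9** *Let $\Pi$ project onto a subspace of dimension $D\ge1$, and let $p$ be uniform on the unit sphere of that subspace. For every integer $a\ge0$,*

$$\|\Pi u\|^{2a}=\Big(\prod_{i=0}^{a-1}\frac{D+2i}{1+2i}\Big)\,\mathbb E_p\langle p,u\rangle^{2a}.$$

*The product is at most $\prod_{i=0}^{2a-1}\frac{D+i}{1+i}=\binom{D+2a-1}{D-1}$.*

The next result is the bound for matrix Gaussian series (Tropp 2012).

**Lemma 10** *Let $X_i$ be self-adjoint $D\times D$ matrices with $\sum_iX_i^2\preceq I$, and let $\gamma_i$ be independent standard normal variables. Then $\mathbb P(\|\sum_i\gamma_iX_i\|\ge x)\le2De^{-x^2/2}$ for all $x\ge0$.*

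The last result is the guarantee of the ellipsoid method (Grötschel et al. 1988).

**Lemma 11** *Suppose a convex set in $\mathbb R^D$ has an exact separation oracle, lies in a given ball of radius $R_1$, and contains a ball of radius $R_0$. Then the ellipsoid method finds a point of the set in $O(D^2\log(2R_1/R_0))$ steps. Each step uses one oracle call and $O(D^2)$ operations.*
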